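\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\theta}{\vartheta}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hol}{\mathcal{H}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Maximum Likelihood for Gibbs Measures]{Maximum Likelihood for Parametrized Gibbs Measures: a Short Proof and a Corrected Limit Law}
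\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F12, 62E20, 37A50, 37D35}
\keywords{Gibbs measure, maximum likelihood estimator, asymptotic normality, transfer operator}

\begin{abstract}
Let $f_0+\sum_{i=1}^d\theta_if_i$ be a family of H\"older potentials on a mixing subshift of finite type. The main theorem of Denker, Kesseb\"ohmer, Lopes and Lopes (arXiv:2408.01104) asserts that the maximum likelihood estimator of $\theta$ is consistent and has a certain non-Gaussian limit law. That theorem cannot be proved as stated: its limit law and its limiting mean square error are false. Under the same hypotheses on the model we prove its remaining assertions, the efficiency inequality for large samples, and we show that the correct limit is $\mathcal N(0,\Sigma^{-1})$, where $\Sigma$ is the asymptotic covariance matrix of $(f_1,\dots,f_d)$. Everything follows from one estimate for likelihood ratios. The only dynamical input is the Ruelle--Perron--Frobenius theorem, and the likelihood is never differentiated.
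\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Likelihood theory for dependent observations is classical for finite Markov chains (see \cite{Bi}, and \cite{HW} for exponential families of transition matrices). For Gibbs fields on a lattice, local asymptotic normality was studied by Mase \cite{Ma}, and asymptotic normality and efficiency of estimators by Jan\v zura \cite{Ja}. For the Gibbs measures of H\"older potentials on a subshift of finite type (\cite{Bo}, \cite{PP}), Ji \cite{Ji} treated the efficient estimation of functionals. McGoff, Mukherjee, Nobel and Pillai \cite{MMNP} proved consistency of the maximum likelihood estimator (MLE) for compact families of such measures observed with noise.

Denker, Kesseb\"ohmer, Lopes and Lopes \cite{DKLL} consider the potentials
\[
F_\theta=f_0+\sum_{i=1}^d\theta_if_i,\qquad \theta\in\Theta\subset\R^d,
\]
and estimate $\theta$ from the first $n$ letters of a random point. Their main result, \cite[Theorem 2.8]{DKLL}, has four parts: consistency, invertibility of two matrices, a limit law for $\sqrt n(\hat\theta_n-\theta)$, and an inequality and a limit formula for the mean square error.

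The aim of this note is a simple proof of that theorem, as far as it is true. \emph{The limit law and the limit formula are false.} A fair coin is already a counterexample (Example \ref{ex:coin}), and in fact they fail in every model satisfying the hypotheses (Corollary \ref{cor:compare}). We replace them by the correct statements and prove all the other assertions, the inequality for large $n$.

The proof rests on the estimate
\begin{equation}\label{eq:intro}
\log\frac{\nu_{f+k}([x])}{\nu_f([x])}=S_nk(\omega)-n\bigl(P(f+k)-P(f)\bigr)+O(\|k\|)
\end{equation}
for the eigenmeasures $\nu$ and the pressure $P$. It holds uniformly in $n$, in the cylinder $[x]$ of length $n$, in $\omega\in[x]$, and in the H\"older function $k$, whether small or large. A likelihood ratio has mean one, so \eqref{eq:intro} contains the central limit theorem and a tail bound for ergodic sums. The pressure is convex, so \eqref{eq:intro} also confines the MLE to a small ball. There the MLE is located by completing a square.

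This dispenses with the tools used in \cite{DKLL}: complex perturbation theory, three derivatives of the likelihood, $\psi$-mixing, von Mises functionals, entropy and the uniqueness of equilibrium states. No ergodic theorem, central limit theorem or large deviation theorem is quoted in the proof.

Several ingredients are known. A normal limit with the inverse information as covariance is what the works cited in the first paragraph lead one to expect. Estimate \eqref{eq:intro} is an integrated and global form of the estimate for the score in \cite[Lemma 3.4]{DKLL}, which is attributed there to \cite{Ji} for $d=1$. A comparison of the log-likelihood with a concave function appears in \cite[Section 2.2]{DKLL}. It has an error $O(1)$, which locates the MLE only up to $O(n^{-1/2})$ and so cannot identify the limit law. Lemmas \ref{lem:nu} and \ref{lem:P} are standard facts (\cite[Chapter 4]{PP}); see \cite{GKLM} for an earlier treatment without complex analysis. Our proofs of them use a resolvent identity familiar from Markov chains \cite{Sch} and Gordin's martingale decomposition \cite{Go}. Locating a maximizer by convexity and a quadratic approximation is a standard device as well (\cite{HP}, \cite[Chapter 5]{vdV}).

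Section \ref{sec:2} states the results. Section \ref{sec:3} proves \eqref{eq:intro}, and Section \ref{sec:4} deduces the theorem. The last two sections are not needed for the proof. Section \ref{sec:5} treats the coin and the likelihood ratio test, and Section \ref{sec:6} discusses weaker hypotheses.

\section{Main results}\label{sec:2}

\subsection{Maximum likelihood estimator}\label{sec:2.1}

Let $\Omega\subset\{1,\dots,a\}^{\N_0}$ be a topologically mixing subshift of finite type with shift $\sigma$. We write $\Omega^n$ for the set of admissible words of length $n$, $[x]$ for the cylinder of a word $x$, and $\X_n(\omega)=(\omega_0,\dots,\omega_{n-1})$ for the observation. Put
\[
S_ng=\sum_{j=0}^{n-1}g\circ\sigma^j,\qquad S_{[x]}g=\sup_{[x]}S_ng\quad(x\in\Omega^n),\qquad \mu(g)=\int g\dd\mu .
\]
Vectors are columns, and $|\cdot|$ is the euclidean norm.

Fix real H\"older functions $f_0,\dots,f_d$ and an open set $\Theta\subset\R^d$. Let $F=(f_1,\dots,f_d)^t$ and $F_s=f_0+\langle s,F\rangle$ for $s\in\R^d$. The eigenmeasure and the invariant Gibbs measure of $F_s$ are denoted by $\nu_s$ and $\mu_s$ (see Section \ref{sec:3.1}). The \emph{likelihood} of $x\in\Omega^n$ is the function $s\mapsto\nu_s([x])$.

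\begin{definition}[{\cite[Definition 2.1]{DKLL}}]\label{def:mle}
Given $\eta>0$, an \emph{$\eta$-maximum likelihood estimator} assigns to $x\in\Omega^n$ a maximizer of the likelihood over
\[
\Theta_n^\eta(x)=\Bigl\{s\in\Theta\cap[-1/\eta,1/\eta]^d:\ \max_{0\le i\le d}\bigl|\tfrac1nS_{[x]}f_i-\mu_s(f_i)\bigr|\le\eta^2\Bigr\}.
\]
\end{definition}

To speak of moments we need a value for every word. If there is no maximizer, we allow any point of the cube $[-1/\eta,1/\eta]^d$. From now on $\hat\theta_n=\hat\theta_n(\X_n)$ is any $\eta_n$-maximum likelihood estimator, where
\begin{equation}\label{eq:eta}
\eta_n\to0\qquad\text{and}\qquad n\eta_n^4/\log n\to\infty .
\end{equation}
For example, $\eta_n=n^{-1/5}$ serves for all models and all $\theta$. In \cite[Theorem 2.4]{DKLL} only the existence of a suitable sequence is asserted; other choices are discussed in Section \ref{sec:6.1}.

\subsection{Asymptotic distribution of the MLE}\label{sec:2.2}

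Write $g\sim0$ if $g=c+h-h\circ\sigma$ with $c\in\R$ and $h$ continuous. The vector $F$ is \emph{linearly independent as cohomology classes} if $\langle u,F\rangle\sim0$ only for $u=0$. Given the true parameter $\theta$, put $\tilde g=g-\mu_\theta(g)$ and
\[
Z_n=\frac{S_n\tilde F}{\sqrt n},\qquad
\Sigma=\lim_{n\to\infty}\int Z_nZ_n^t\dd\mu_\theta,\qquad
G(z)=zz^t-\Sigma\quad(z\in\R^d).
\]
The limit exists by Lemma \ref{lem:P} and polarization. Let $N$ have the law $\mathcal N(0,\Sigma)$.

\begin{theorem}\label{theo:main}
Let $F$ be linearly independent as cohomology classes, let $\theta\in\Theta$, and let the observations be drawn from $\P=\nu_\theta$ or from $\P=\mu_\theta$.
\begin{enumerate}
\item Almost surely, for all large $n$, the likelihood has a maximizer over $\Theta_n^{\eta_n}(\X_n)$, and its maximizers over this set, over $\Theta$ and over $\R^d$ are the same. Moreover, $\hat\theta_n\to\theta$ a.s.
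\item $\Sigma$ is positive definite, and $G(N)$ is a.s.\ invertible.
\item $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to $\Sigma^{-1}N$, which has the law $\mathcal N(0,\Sigma^{-1})$. More precisely,
\begin{equation}\label{eq:L2}
\E\bigl|\sqrt n(\hat\theta_n-\theta)-\Sigma^{-1}Z_n\bigr|^2=O(n^{-1/2}).
\end{equation}
\item $n\,\E\bigl[(\hat\theta_n-\theta)(\hat\theta_n-\theta)^t\bigr]\to\Sigma^{-1}$.
\end{enumerate}
\end{theorem}

Parts (1) and (2) contain the first two parts of \cite[Theorem 2.8]{DKLL}. With $Y=G(N)^{-1}N$, the last two parts of that theorem assert that
\begin{gather}
\sqrt n(\hat\theta_n-\theta)\to Y\quad\text{in distribution},\label{eq:claim1}\\
n\int|\hat\theta_n-\theta|^2\dd\mu_\theta\le\int\|G(Z_n)^{-1}\|_{\mathrm{op}}^2\,|Z_n|^2\dd\mu_\theta,\label{eq:claim2}\\
n\int|\hat\theta_n-\theta|^2\dd\mu_\theta\to\E|Y|^2.\label{eq:claim3}
\end{gather}
Here the operator norm is $+\infty$ where $G(Z_n)$ is singular.

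\begin{corollary}\label{cor:compare}
Under the hypotheses of Theorem \ref{theo:main}, inequality \eqref{eq:claim2} holds for all sufficiently large $n$, whereas \eqref{eq:claim1} and \eqref{eq:claim3} are false.
\end{corollary}

\section{Preliminaries}\label{sec:3}

\subsection{Gibbs measures}\label{sec:3.1}

Let $\var_jg$ be the supremum of $|g(\omega)-g(\omega')|$ over pairs of points with the same first $j$ letters. Choose $\rho\in(0,1)$ such that $f_0,\dots,f_d$ lie in the Banach algebra $\Hol$ of real functions with
\[
\|g\|=\|g\|_\infty+\sup_{j\ge0}\rho^{-j}\var_jg<\infty .
\]
Summing a geometric series gives
\begin{equation}\label{eq:dist}
\var_{n+j}(S_ng)\le\|g\|\rho^j/(1-\rho)\qquad(n\ge1,\ j\ge0).
\end{equation}
We use the following form of the Ruelle--Perron--Frobenius theorem.

\begin{theorem}[{\cite[Theorem 2.2]{PP}}]\label{theo:RPF}
For $g\in\Hol$ there are a number $P(g)$, a probability $\nu_g$ and a strictly positive $\varphi_g\in\Hol$ with $\nu_g(\varphi_g)=1$ such that the operator
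\[
K_gh(y)=\e^{-P(g)}\sum_{\sigma\omega=y}\e^{g(\omega)}h(\omega)
\]
satisfies $K_g^*\nu_g=\nu_g$ and $K_g\varphi_g=\varphi_g$. Moreover, for some $C_g<\infty$ and $\kappa_g<1$,
\[
\|K_g^nh-\nu_g(h)\varphi_g\|\le C_g\kappa_g^n\|h\|\qquad(h\in\Hol,\ n\ge0).
\]
\end{theorem}

The probability $\mu_g=\varphi_g\nu_g$ is shift invariant, because $K_g(\varphi_g\cdot h\circ\sigma)=\varphi_gh$. For $k\in\Hol$, Jensen's inequality therefore gives
\[
\e^{n\mu_g(k)}\le\nu_g(\varphi_g\e^{S_nk})=\e^{n(P(g+k)-P(g))}\,\nu_g(K_{g+k}^n\varphi_g).
\]
The last factor is bounded in $n$. Letting $n\to\infty$, and then exchanging $g$ and $g+k$, we get
\begin{equation}\label{eq:tangent}
\mu_g(k)\le P(g+k)-P(g)\le\mu_{g+k}(k).
\end{equation}
In particular $P$ is convex, and $|P(g+k)-P(g)|\le\|k\|_\infty$.

By mixing there is an $M$ such that every point has a $\sigma^M$-preimage in every cylinder $[i]$ of length one. Hence
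\begin{equation}\label{eq:lower}
\nu_g([i])=\nu_g(K_g^M\one_{[i]})\ge\e^{-M(P(g)+\|g\|_\infty)}.
\end{equation}
For $x\in\Omega^n$ the function $K_g^n\one_{[x]}$ is positive exactly on $B_x=\{y\in\Omega:xy\in\Omega\}$, which is a nonempty union of cylinders of length one. Thus $\nu_g$ and $\mu_g$ give positive mass to every cylinder.

\subsection{Perturbation of Gibbs measures}\label{sec:3.2}

For the rest of this section fix $f\in\Hol$. Write $K,\nu,\varphi,\mu$ for $K_f,\nu_f,\varphi_f,\mu_f$, and put
\[
\tilde k=k-\mu(k),\qquad D(k)=P(f+k)-P(f)-\mu(k).
\]
By \eqref{eq:tangent}, $D$ is convex and $0\le D(k)\le2\|k\|$. The constants $C$, which may change from line to line, and those implied by $O(\cdot)$ depend only on $\Omega$, $\rho$ and $f$.

\begin{lemma}\label{lem:nu}
For all $h,k\in\Hol$ we have $|\nu_{f+k}(h)-\nu(h)|\le C\|k\|\,\|h\|$.
\end{lemma}

\begin{proof}
We may assume $\|k\|\le1$. By Theorem \ref{theo:RPF}, the series $r=\sum_{j\ge0}K^j(h-\nu(h))$ converges, with $\|r\|\le C\|h\|$ and $r-Kr=h-\nu(h)$. Integrating this identity gives
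\[
\nu_{f+k}(h)-\nu(h)=\nu_{f+k}(K_{f+k}r-Kr)
=\nu_{f+k}\Bigl(K\bigl((\e^{k-P(f+k)+P(f)}-1)\,r\bigr)\Bigr).
\]
The exponent has modulus at most $2\|k\|$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:P}
For $k\in\Hol$ the limit $V(k)=\lim_n\frac1n\mu((S_n\tilde k)^2)$ exists. It is at most $C\|k\|^2$ and vanishes only if $k\sim0$. Moreover,
\[
D(k)=\tfrac12V(k)+O(\|k\|^3).
\]
\end{lemma}

\begin{proof}
The positive operator $Qh=K(\varphi h)/\varphi$ satisfies $Q1=1$, $\mu(Qh)=\mu(h)$ and $Q(h\cdot g\circ\sigma)=g\,Qh$. Since $\nu(\varphi\tilde k)=0$, Theorem \ref{theo:RPF} shows that
\[
b=\sum_{j\ge1}Q^j\tilde k\qquad\text{and}\qquad m=\tilde k+b-b\circ\sigma
\]
are elements of $\Hol$ of norm $O(\|k\|)$. We have $Qm=0$, so $\mu(m\cdot m\circ\sigma^j)=0$ for $j\ge1$. As $S_n\tilde k-S_nm$ is bounded in $n$, it follows that $V(k)=\mu(m^2)$. If this vanishes, then $m=0$ because $\mu$ has full support, and so $k\sim0$.

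The expansion is now trivial for $\|k\|>1$. For $\|k\|\le1$ put $\psi=\varphi\e^b$. Then
\[
\e^{D(k)}K_{f+k}\psi=K(\varphi\e^{\tilde k+b})=K(\varphi\e^{m+b\circ\sigma})=\psi\,Q(\e^m),
\]
and $Q(\e^m)=1+\frac12Q(m^2)+O(\|k\|^3)$ uniformly on $\Omega$. Integration against $\nu_{f+k}$ yields
\[
\e^{D(k)}=1+\frac12\,\frac{\nu_{f+k}(\psi\,Q(m^2))}{\nu_{f+k}(\psi)}+O(\|k\|^3).
\]
Here $\|Q(m^2)\|=O(\|k\|^2)$ and $\psi/\varphi=\e^{O(\|k\|)}$. So, at a cost of $O(\|k\|^3)$, we may replace first $\psi$ by $\varphi$ and then, by Lemma \ref{lem:nu}, $\nu_{f+k}$ by $\nu$. The quotient becomes $\mu(m^2)=V(k)$. Now take logarithms.
\end{proof}

Together with $D(k)\le2\|k\|$, the lemma gives $D(k)\le C\|k\|^2$ for all $k$. By \eqref{eq:tangent},
\begin{equation}\label{eq:sub}
\mu_{f+k}(h)-\mu(h)\le D(k+h)-D(k)\le D(k+h).
\end{equation}
Applying this to $\pm h$, scaled so that $\|h\|=\|k\|$, we obtain
\begin{equation}\label{eq:mu}
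|\mu_{f+k}(h)-\mu(h)|\le C\|k\|\,\|h\|\qquad(h,k\in\Hol).
\end{equation}

\subsection{Likelihood ratios}\label{sec:3.3}

We can now prove \eqref{eq:intro}.

\begin{proposition}\label{prop:key}
Uniformly in $k\in\Hol$, $n\ge1$, $x\in\Omega^n$ and $\omega\in[x]$,
\[
\log\frac{\nu_{f+k}([x])}{\nu([x])}=S_n\tilde k(\omega)-nD(k)+O(\|k\|).
\]
\end{proposition}

\begin{proof}
Let $p=K^n\one_{[x]}/\nu([x])$, so that $\nu(p)=1$. For $y\in B_x$,
\[
K_{f+k}^n\one_{[x]}(y)=\nu([x])\,p(y)\,\e^{S_n\tilde k(xy)-nD(k)},
\]
and $S_n\tilde k(xy)=S_n\tilde k(\omega)+O(\|k\|)$ by \eqref{eq:dist}. Integrating against $\nu_{f+k}$, we see that it suffices to prove
\begin{equation}\label{eq:p}
\log\nu_{f+k}(p)=O(\|k\|).
\end{equation}
The function $p$ vanishes off $B_x$, and on $B_x$ it is a constant multiple of $y\mapsto\e^{S_nf(xy)}$. By \eqref{eq:dist} its values on $B_x$ have bounded ratios. Since $\nu(p)=1$, and $\nu(B_x)\ge C^{-1}$ by \eqref{eq:lower}, we get $C^{-1}\le p\le C$ on $B_x$. Membership in $B_x$ depends only on the first letter, so a second use of \eqref{eq:dist} gives $\|p\|\le C$.

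Lemma \ref{lem:nu} now yields $\nu_{f+k}(p)=1+O(\|k\|)$. This proves \eqref{eq:p} when $\|k\|$ is below a small constant. For all other $k$, \eqref{eq:p} follows from \eqref{eq:lower}, which gives
\[
C\ge\nu_{f+k}(p)\ge C^{-1}\nu_{f+k}(B_x)\ge\e^{-C(1+\|k\|)}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:mgf}
Let $\P=\nu$ or $\P=\mu$, and let $k\in\Hol$. Then $\E\,\e^{S_n\tilde k/\sqrt n}\to\e^{V(k)/2}$, and there is a constant $A=A(f,k)$ such that
\[
\P(|S_n\tilde k|>n\delta)\le2A\,\e^{-n\delta^2/(4A)}\qquad(n\ge1,\ 0<\delta\le1).
\]
\end{corollary}

\begin{proof}
Write $\P=\gamma\nu$ with $\gamma=1$ or $\gamma=\varphi$. On a cylinder $[x]$ of length $n$ we have $\P([x])/\nu([x])=\gamma+O(\rho^n)$. By Lemma \ref{lem:nu}, the likelihood ratio therefore has expectation
\[
\sum_{x\in\Omega^n}\nu_{f+k}([x])\frac{\P([x])}{\nu([x])}=\nu_{f+k}(\gamma)+O(\rho^n)=1+O(\|k\|+\rho^n).
\]
Proposition \ref{prop:key} turns this into
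\[
\E\,\e^{S_n\tilde k}=\e^{nD(k)+O(\|k\|)}\bigl(1+O(\|k\|+\rho^n)\bigr).
\]
Replacing $k$ by $k/\sqrt n$ and using Lemma \ref{lem:P} gives the first claim. Replacing $k$ by $sk$ with $|s|\le1$ gives $\E\,\e^{sS_n\tilde k}\le A\e^{Ans^2}$ for some $A\ge1$. Now apply Markov's inequality with $s=\pm\delta/(2A)$.
\end{proof}

\section{Proof of the main results}\label{sec:4}

We apply Section \ref{sec:3} with $f=F_\theta$ and $k=\langle u,F\rangle$, $u\in\R^d$. Constants may now depend on $f_0,\dots,f_d$ as well. Put
\[
\Delta(u)=D(\langle u,F\rangle),\qquad
\ell_n(u)=\log\frac{\nu_{\theta+u}([\X_n])}{\nu_\theta([\X_n])}.
\]
The function $\ell_n$ is continuous, by Lemma \ref{lem:nu} applied at each potential $F_s$. Since $V(\langle u,F\rangle)=\langle u,\Sigma u\rangle$, Proposition \ref{prop:key} and Lemma \ref{lem:P} say that, for all $u\in\R^d$ and at every point of $\Omega$,
\begin{equation}\label{eq:exp}
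\ell_n(u)=\langle u,S_n\tilde F\rangle-n\Delta(u)+O(|u|),\qquad
\Delta(u)=\tfrac12\langle u,\Sigma u\rangle+O(|u|^3).
\end{equation}
By Corollary \ref{cor:mgf}, $\E\,\e^{\langle u,Z_n\rangle}\to\e^{\langle u,\Sigma u\rangle/2}$ for every $u$. Hence $Z_n\to N$ in distribution, by the continuity theorem for moment generating functions. It also follows that each moment of $|Z_n|$ is bounded in $n$, and therefore $\E Z_nZ_n^t\to\Sigma$.

\begin{proof}[Proof of Theorem \ref{theo:main}]
\emph{Part (2).} By Lemma \ref{lem:P} and the independence of $F$, the matrix $\Sigma$ is positive definite. Put $q(z)=\langle z,\Sigma^{-1}z\rangle$. With $y=\Sigma^{-1/2}z$ we have $G(z)=\Sigma^{1/2}(yy^t-I)\Sigma^{1/2}$, which is singular exactly when $|y|^2=q(z)=1$. For $z=N$ this has probability zero, since $q(N)$ has the $\chi^2_d$ law.

\smallskip
\emph{Part (1).} By \eqref{eq:exp} and part (2), $\Delta(u)\ge C^{-1}|u|^2$ near $0$. As $\Delta$ is convex and $\Delta(0)=0$, the quotient $\Delta(u)/|u|$ is nondecreasing along rays. Hence
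\begin{equation}\label{eq:growth}
\Delta(u)\ge C^{-1}|u|\min\{|u|,1\}\qquad(u\in\R^d).
\end{equation}
Let $U_n=\{u\in\R^d:\ell_n(u)\ge0\}$, a closed set containing $0$. By \eqref{eq:exp} and \eqref{eq:growth},
\begin{equation}\label{eq:local}
\min\{|u|,1\}\le C\,\frac{1+|S_n\tilde F|}{n}\qquad(u\in U_n).
\end{equation}
For a constant $\varepsilon>0$ to be chosen, consider the event
\[
\Gamma_n=\{|S_n\tilde f_i|\le\varepsilon n\eta_n^2\ \text{ for }0\le i\le d\}.
\]
By Corollary \ref{cor:mgf} and \eqref{eq:eta}, $\P(\Gamma_n^c)=O(n^{-3})$. On $\Gamma_n$, and for $n$ beyond a nonrandom threshold, \eqref{eq:local} shows that every $u\in U_n$ satisfies $|u|\le C\varepsilon\eta_n^2<1$. By \eqref{eq:dist} and \eqref{eq:mu}, such a $u$ also satisfies
\[
\bigl|\tfrac1nS_{[\X_n]}f_i-\mu_{\theta+u}(f_i)\bigr|\le\frac Cn+\varepsilon\eta_n^2+C|u|\le C'\varepsilon\eta_n^2\qquad(0\le i\le d),
\]
where $C'$ does not depend on $\varepsilon$. Take $\varepsilon=1/C'$. Since $\Theta$ is open and $\eta_n\to0$, we conclude that on $\Gamma_n$, for large $n$, the set $U_n$ is compact and
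\[
\theta+U_n\subset\Theta_n^{\eta_n}(\X_n)\subset\Theta .
\]
Now $\ell_n$ attains a nonnegative maximum on $U_n$ and is negative outside $U_n$. So the three sets of maximizers are nonempty and equal, and $|\hat\theta_n-\theta|\le C\eta_n^2$. By the Borel--Cantelli lemma, almost surely $\Gamma_n$ occurs for all large $n$.

\smallskip
\emph{Parts (3) and (4).} Put $v_n=\sqrt n(\hat\theta_n-\theta)$ and $w_n=\Sigma^{-1}Z_n$. Completing the square in \eqref{eq:exp} gives, for all $v\in\R^d$,
\begin{equation}\label{eq:square}
2\ell_n\Bigl(\frac v{\sqrt n}\Bigr)=q(Z_n)-\bigl\langle v-w_n,\Sigma(v-w_n)\bigr\rangle+O\Bigl(\frac{|v|+|v|^3}{\sqrt n}\Bigr).
\end{equation}
Let $n$ be large. On $\Gamma_n$ the left side is maximal at $v=v_n$, and $|v_n|\le C(1+|Z_n|)$ by \eqref{eq:local}. Comparison with $v=w_n$ yields
\begin{equation}\label{eq:close}
|v_n-w_n|^2\le Cn^{-1/2}(1+|Z_n|)^3\qquad\text{on }\Gamma_n.
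\end{equation}
Off $\Gamma_n$ we use the trivial bound $|v_n|+|w_n|\le C\sqrt n/\eta_n\le Cn$. Therefore
\[
\E|v_n-w_n|^2\le Cn^{-1/2}\,\E(1+|Z_n|)^3+Cn^2\,\P(\Gamma_n^c)=O(n^{-1/2}).
\]
This is \eqref{eq:L2}. Both parts follow, because $w_n\to\Sigma^{-1}N$ in distribution and $\E w_nw_n^t\to\Sigma^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compare}]
From $G(z)\Sigma^{-1}z=(q(z)-1)z$ we get
\[
Y=\frac{\Sigma^{-1}N}{q(N)-1},\qquad\langle Y,\Sigma Y\rangle=\frac{q(N)}{(q(N)-1)^2}.
\]
The $\chi^2_d$ density is continuous and positive at $1$, so $\E|Y|^2=\infty$. Thus $Y$ is not normal, and \eqref{eq:claim1} contradicts Theorem \ref{theo:main}(3). By Theorem \ref{theo:main}(4), the left side of \eqref{eq:claim2} and \eqref{eq:claim3} tends to $\tr\Sigma^{-1}<\infty$, so \eqref{eq:claim3} is false too.

Finally, $\Psi(z)=|\Sigma^{-1}z|^2/(q(z)-1)^2$ is a continuous map from $\R^d$ to $[0,\infty]$. For every $L>0$ the right side of \eqref{eq:claim2} is at least $\int\min\{\Psi(Z_n),L\}\dd\mu_\theta$, which converges to $\E\min\{|Y|^2,L\}$. Letting $L\to\infty$ shows that the right side tends to infinity. Hence \eqref{eq:claim2} holds for large $n$.
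\end{proof}

\begin{remark}\label{rem:error}
The matrix $G$ arises as follows. By \eqref{eq:exp}, the likelihood ratio at $\theta+v/\sqrt n$ is asymptotically $\exp(\langle v,Z_n\rangle-\frac12\langle v,\Sigma v\rangle)$. At $v=0$ this function has gradient $Z_n$ and Hessian $G(Z_n)$. The proof of \cite[Proposition 4.4]{DKLL} linearizes the gradient of the likelihood itself, rather than that of its logarithm, which amounts to solving $Z_n+G(Z_n)v=0$. But $v$ is of order one, so the discarded Taylor terms are as large as those retained. Up to sign, $Y$ describes one Newton step from the true parameter, and not the maximizer.
\end{remark}

\begin{remark}\label{rem:fisher}
Theorem \ref{theo:main}(4) expresses efficiency in the usual sense. The likelihood is known to be differentiable (\cite[Chapter 4]{PP}), and letting $u\to0$ in \eqref{eq:exp} gives $\nabla\ell_n(0)=S_n\tilde F+O(1)$. So the Fisher information of $\X_n$ under $\nu_\theta$ is $n\Sigma+o(n)$, and the MLE attains the Cram\'er--Rao bound asymptotically, including the constant.
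\end{remark}

\section{Applications}\label{sec:5}

The following counterexample is independent of Section \ref{sec:4}. It shows that no other choice of $\eta_n\to0$ can rescue \eqref{eq:claim1}.

\begin{example}\label{ex:coin}
Let $\Omega=\{1,2\}^{\N_0}$, $d=1$, $f_0=0$, $f_1=\one_{[1]}$, $\Theta=\R$ and $\theta=0$. The values at the two fixed points show that $f_1\not\sim0$. Under $\nu_s=\mu_s$ the letters are independent and equal $1$ with probability $\e^s/(1+\e^s)$, so $\Sigma=1/4$.

Let $\pi_n$ be the observed frequency of the letter $1$. If $0<\pi_n<1$, the likelihood has the unique maximizer $s_n=\log(\pi_n/(1-\pi_n))$. We have $\mu_{s_n}(f_1)=\pi_n$ exactly, and $s_n\to0$ a.s. Hence, for any sequence $\eta_n\to0$, almost surely $\hat\theta_n=s_n$ for large $n$. The de Moivre--Laplace theorem and the delta method give $\sqrt n\,\hat\theta_n\to\mathcal N(0,4)$. In contrast, $Y=N/(N^2-\frac14)$ is not even integrable.

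The restriction to large $n$ in Corollary \ref{cor:compare} is also needed. For $n=2$ the estimator equals $\pm1/\eta_2$ on the two constant words and $0$ on the others. Then \eqref{eq:claim2} reads $\eta_2^{-2}\le4$, which fails if $\eta_2<1/2$.
\end{example}

The critical values and confidence intervals in \cite[Sections 5 and 6]{DKLL} are derived from \eqref{eq:claim1} and have to be changed accordingly. For a simple hypothesis one obtains the usual form of Wilks' theorem.

\begin{corollary}\label{cor:wilks}
Under the hypotheses of Theorem \ref{theo:main}, the statistic
\[
2\log\bigl(\nu_{\hat\theta_n}([\X_n])/\nu_\theta([\X_n])\bigr)
\]
converges in distribution to $\chi^2_d$. Rejecting $\theta$ when the statistic exceeds the $(1-\alpha)$-quantile of $\chi^2_d$ gives a test of asymptotic level $\alpha$.
\end{corollary}

\begin{proof}
By \eqref{eq:square} and \eqref{eq:close}, the statistic differs from $q(Z_n)$ by a term tending to $0$ in probability.
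\end{proof}

\section{Modifications of Theorem \ref{theo:main}}\label{sec:6}

\subsection{Other control sequences}\label{sec:6.1}

In \cite[Lemma 4.1]{DKLL} the sequence $\eta_n\to0$ is chosen so that, almost surely, $\theta\in\Theta_n^{\eta_n}(\X_n)$ for all large $n$. Existence, consistency and the normal limit hold for every such sequence.

Indeed, $S_n\tilde F/n\to0$ a.s., so $U_n$ shrinks to $\{0\}$ by \eqref{eq:local}. By \eqref{eq:mu}, applied at each $F_s$, the maps $s\mapsto\mu_s(f_i)$ are continuous. For large $n$ the set $\Theta_n^{\eta_n}(\X_n)\cap(\theta+U_n)$ is therefore compact and contains $\theta$. So the maximum over $\Theta_n^{\eta_n}(\X_n)$ is attained, and only in this set. This gives existence and consistency.

Moreover, the choice of $\eta_n$ implies $\P\bigl(|Z_n|\le C(\sqrt n\,\eta_n^2+1)\bigr)\to1$. As $N$ is unbounded, this forces $n\eta_n^4\to\infty$. Then $\P(\Gamma_n)\to1$, and \eqref{eq:close} gives the normal limit.

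\subsection{Cohomologically dependent potentials}\label{sec:6.2}

Without the independence hypothesis, \cite[Theorem 2.4]{DKLL} asserts that $\hat\theta_n$ exists for large $n$ and is consistent in the sense of weak convergence of measures. The proof there concerns the invariant measures $\mu_s$. The statement is correct once the maximum is taken over the closure of the constraint set.

\begin{proposition}\label{prop:dep}
Let $f_0,\dots,f_d\in\Hol$ be arbitrary, let $\theta\in\Theta$, and assume \eqref{eq:eta}. Then $\P$-almost surely the closure $T_n$ of $\Theta_n^{\eta_n}(\X_n)$ is nonempty for large $n$, the likelihood attains its maximum on $T_n$, and $\mu_{s_n}\to\mu_\theta$ weakly for every choice of $s_n\in T_n$.
\end{proposition}

\begin{proof}
By Corollary \ref{cor:mgf}, \eqref{eq:dist} and the Borel--Cantelli lemma, almost surely $\theta\in\Theta_n^{\eta_n}(\X_n)$ for large $n$. The maximum exists because $T_n$ is compact. Put $u_n=s_n-\theta$. As in \cite[Proposition 4.2]{DKLL}, we multiply the bounds from the two constraints. With \eqref{eq:tangent} this gives
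\[
\Delta(u_n)\le\langle u_n,\mu_{s_n}(F)-\mu_\theta(F)\rangle\le4d\,\eta_n .
\]
Let $u_n'$ be the orthogonal projection of $u_n$ onto $(\ker\Sigma)^\perp$. Then $\langle u_n-u_n',F\rangle\sim0$ by Lemma \ref{lem:P}. All invariant probabilities give such a function the same integral, so by \eqref{eq:tangent} adding it to the argument of $D$ does not change the value. Thus $\Delta(u_n')\to0$. The proof of \eqref{eq:growth} applies on $(\ker\Sigma)^\perp$, whence $u_n'\to0$. For $h\in\Hol$ and $\delta>0$, \eqref{eq:sub} now gives
\[
\pm\delta\bigl(\mu_{s_n}(h)-\mu_\theta(h)\bigr)\le D(\langle u_n',F\rangle\pm\delta h)\le C\bigl(|u_n'|+\delta\|h\|\bigr)^2 .
\]
Divide by $\delta$, let $n\to\infty$ and then $\delta\to0$. The claim follows since $\Hol$ is dense in $C(\Omega)$.
\end{proof}

The closure cannot be omitted. On $\{1,2\}^{\N_0}$ take $f_0=0$, $f_1=h-h\circ\sigma$ with $h=\one_{[1]}$, and $\Theta=(0,1)$. Then $\mu_s$ is the fair coin measure for every $s$, so for $\eta\le1$ the set $\Theta_n^\eta(x)$ is either empty or equal to $(0,1)$. But $\nu_s=2(1+\e^s)^{-1}\e^{sh}\mu_s$, so the likelihood of every word is strictly monotone in $s$ and has no maximum on $(0,1)$.

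\end{document}
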